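\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{\bf Volatility clustering and the sample complexity of high-dimensional ICA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent component analysis (ICA) of financial time series exploits volatility clustering, but its theory has kept the dimension $p$ fixed. For light-tailed iid data, polynomial-time ICA is believed to need about $p^2$ observations. We determine how far volatility clustering lowers this requirement. For stochastic volatility components with quadratic autocovariances $\nu_\tau$, we construct a polynomial-time estimator which extracts all heteroscedastic components, nearly at the rate $\sqrt{p/n}$, once $n\sum_{\tau\le n}\nu_\tau^2\ge p^{2+\varepsilon}$. If this quantity is below $p^{2-\varepsilon}$, no low-degree polynomial of the data estimates even a single hidden component. Under long memory with parameter $d$, the threshold is therefore $p^{\min\{2,1/(2d)\}}$. For a GARCH(1,1) component with persistence time $L=1/(1-\alpha-\beta)$ and tail index $\kappa>4$, we prove in the same two senses that the threshold is $L(p/L)^{\min\{2,\kappa/4\}}$. The mixing matrix is arbitrary, the volatility parameters are unknown, and the components may have identical distributions.
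\end{abstract}
\noindent{\it Keywords:} Blind Source Separation, GARCH Processes, Long Memory, Low-Degree Polynomials, Principal Volatility Component, Stochastic Volatility

\section{Introduction}

A multivariate volatility model becomes manageable if the observed series are linear mixtures of independent univariate ones (van der Weide, 2002). The latent series can then be found from their volatility clustering. Methods of this kind were proposed by Hyv\"arinen (2001), Boswijk and van der Weide (2011) and Matteson and Tsay (2011), and principal volatility component (PVC) analysis by Hu and Tsay (2014). Miettinen et al.\ (2018) showed that a version of PVC is an ICA method. They also introduced the gSOBI estimator, whose objective contains the sum of the squared quadratic autocovariances $\nu_\tau$, and derived its limiting distribution under finite eighth moments.

These methods are motivated by the large number $p$ of series, while their theory fixes $p$. It thus leaves open how long a record is needed. For iid data with finite eighth moments, Auddy and Yuan (2025) showed that order $p$ observations suffice in principle, but that low-degree polynomial algorithms need about $p^2$. Bi et al.\ (2026) obtained nearly linear sample sizes when the variances differ between labelled environments, each with more than $p$ observations. This extends the block covariance approach of Pham and Cardoso (2001). In a stationary volatility model there are no labels, and the volatility may change long before $p$ observations have accumulated.

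In this paper we find the threshold for the two standard classes of volatility models, up to a factor $p^{\varepsilon}$ with $\varepsilon$ arbitrarily small. For stochastic volatility it is the solution of
\begin{equation}\label{law}
n\sum_{\tau=1}^n\nu_\tau^2=p^2 .
\end{equation}
The quadratic part of the gSOBI objective is thus exactly the factor by which volatility clustering reduces the iid requirement. Under long memory the reduction is a power of $p$, even for a fixed process with all moments finite. GARCH(1,1) components obey \eqref{law} when their eighth moment is finite. Otherwise persistence and large volatility bursts together give a lower threshold, which we also determine. Above the thresholds we give polynomial-time estimators. Below them we prove that all polynomials of degree $p^{c}$ fail, which is the usual form of evidence for computational hardness in such problems.

Section 2 states the problem and Section 3 the volatility models. The estimators and their asymptotic properties are given in Section 4, and the lower bounds in Section 5. Section 6 contains examples and Section 7 concludes. The proofs are in the Appendix.

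\section{Independent component analysis}

We observe
\[
x_t=\Omega s_t,\qquad t=1,\dots,n,
\]
where $\Omega$ is an unknown nonsingular $p\times p$ matrix. The components of $s_t$ are mutually independent stationary series with mean zero and unit variance. Their quadratic autocovariances are
\[
\nu_{\tau j}=\E(s_{tj}^2s_{t+\tau,j}^2)-1,\qquad \tau\ge1 .
\]
The error of $\gamma\in\mathbb R^p$ as an unmixing vector for component $j$ is
\[
\err_j(\gamma)=\{1-\mathrm{corr}^2(\gamma^Tx_t,s_{tj})\}^{1/2}.
\]
This is the sine of the angle between $\Omega^T\gamma$ and the $j$th coordinate vector $e_j$.

Throughout, $K>4$ and $\varepsilon\in(0,1)$ are fixed, $p\to\infty$ and $n\le p^K$. All other parameters may depend on $p$, and all statements are uniform in them. Running time counts arithmetic operations, eigendecompositions and Gaussian random draws. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Sample covariance matrices are not centered.

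\section{Stochastic volatility and GARCH models}

Let $s_{tj}=h_{tj}^{1/2}z_{tj}$, where the $z_{tj}$ are iid standard normal. A component is white noise if $h_{tj}\equiv1$, and heteroscedastic otherwise.

In the stochastic volatility model, $h_{tj}=f_j(g_{tj})$. The $g_{\cdot j}$ are independent stationary standard Gaussian processes, independent of $z$, with autocorrelations $\rho_\tau$. We assume the following.
\begin{itemize}
\item[(A1)] Each $f_j$ is positive and twice continuously differentiable, $\E f_j(g_{tj})=1$, and $|f_j(g)|,|f_j'(g)|,|f_j''(g)|\le Ke^{K|g|}$. Either $f_j\equiv1$ or $|\E f_j'(g_{tj})|\ge1/K$.
\item[(A2)] The sequence $\rho_\tau$ is nonnegative and nonincreasing, $\rho_1\ge1/K$, and $\rho_{k\tau}\le Kk^{-1/K}\rho_\tau$ for all integers $k\ge1$ and $\tau\ge p$.
\end{itemize}
This covers the log-normal model and its long memory version (Breidt et al., 1998). By the Hermite expansion of $f_j$, the sequence $\nu_{\tau j}$ of a heteroscedastic component is nonincreasing and lies between constant multiples of $\rho_\tau$.

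In the GARCH(1,1) model,
\[
h_{t+1,j}=\omega_j+\alpha_js_{tj}^2+\beta_jh_{tj},\qquad \omega_j=1-\alpha_j-\beta_j>0,
\]
with $\alpha_j>0$ and $\beta_j\ge0$. We call $L_j=1/\omega_j$ the persistence time. The tail index $\kappa_j$ of $s_{tj}$ is the positive root of $\E(\alpha_jz^2+\beta_j)^{\kappa/2}=1$ (Goldie, 1991).
\begin{itemize}
\item[(A3)] Each component is white noise or GARCH(1,1) with $L_j\le p$ and $4+1/K\le\kappa_j\le K$.
\end{itemize}
The condition $\kappa_j>4$ is the one under which quadratic autocovariances exist. Large $L_j$ with bounded $\kappa_j$ is the nearly integrated scaling of Nelson (1990).

\section{Kronecker PVC estimator}

Let $S$ and $S'$ be the sample covariance matrices of two adjacent blocks of $\ell$ observations, and let $S\otimes S'$ denote the linear map $A\mapsto SAS'$ on $p\times p$ matrices. If $\Omega$ is orthogonal with columns $u_j$, then $\E(S\otimes S')=I+T$, where
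\begin{equation}\label{T}
T(A)=\sum_{j=1}^pc_j\,(u_j^TAu_j)\,u_ju_j^T
\end{equation}
and $c_j$ is the mean of $\nu_{t'-t,j}$ over $1\le t\le\ell<t'\le2\ell$.

PVC reduces such fourth moments to a $p\times p$ matrix, and so cannot separate components with the same distribution. We keep the whole array, and its arrangement matters. For $\ell\le p$ and Gaussian data, $\mathrm{vec}(S)\mathrm{vec}(S')^T$ has norm of order $p^2/\ell$, whereas $S\otimes S'$ has norm of order $p^2/\ell^2$. This factor $\ell$ is the source of the gain.

\subsection{Construction of the estimators}

We first need to decompose an estimate of $T$. The next lemma builds on the truncation and random contraction method of Schramm and Steurer (2017). We add a recursion which allows unequal weights and finds every component with a large weight.

\begin{lemma}\label{round}
For all $C_0\ge1$ and $\eta\in(0,1)$ there are $\eta_0>0$ and a randomized polynomial-time algorithm with the following property. Let $T$ have the form \eqref{T} with orthonormal $u_j$ and $0\le c_j\le C_0$. Given $\hat T$ with $\|\hat T-T\|\le\eta_0$, the algorithm returns a list of unit vectors. With probability at least $1-e^{-p}$, the list contains a vector within distance $\eta$ of each $u_j$ with $c_j\ge1/C_0$.
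\end{lemma}

Divide the sample into three parts of equal length, separated by gaps of $\lceil p\log^2p\rceil$ observations. Let $\varphi(y)=\min(y^2,\Lambda)$. The constants $\Lambda$, $C_0$ and $\eta$ depend only on $K$.

\begin{definition}\label{d1}
The Kronecker PVC estimator is computed as follows.
\begin{enumerate}
\item Standardize the data by the inverse square root of the sample covariance matrix of the first part.
\item For every power of two $\ell$ that fits, cut the second part into consecutive blocks of length $\ell$, with covariance matrices $S_1,S_1',\dots,S_{2B},S_{2B}'$. Put
\[
\hat T=\frac1B\sum_{b=1}^B(S_b-S_{b+B})\otimes(S_b'-S_{b+B}').
\]
Apply Lemma~\ref{round} to $\hat T/\|\hat T\|$ and call the resulting vectors candidates.
\item For each candidate $v$, average over odd $t$ in the third part to obtain
\[
\hat S=\ave\,x_{t+1}x_{t+1}^T,\qquad \hat M(v)=\ave\,\varphi(v^Tx_t)\,x_{t+1}x_{t+1}^T .
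\]
If the two largest eigenvalues of $\hat S^{-1}\hat M(v)$ differ by at least $1/\log p$, take the leading eigenvector $\gamma$ with $\gamma^T\hat S\gamma=1$. Keep it unless $|\gamma^T\hat S\gamma'|>1/2$ for some $\gamma'$ already kept. Return the kept vectors in the original coordinates.
\end{enumerate}
\end{definition}

Step 3 is a lagged form of the reweighted covariance method (Goyal et al., 2014). It removes false candidates and sharpens the true ones.

GARCH components need more care, because among $p$ heavy-tailed and persistent series some sample variances can be far too large. Heavy tails in iid ICA were studied by Anderson et al.\ (2015). Put $R=\lceil\log^3p\rceil$. A \emph{stretch} consists of $2p$ consecutive observations, and a \emph{batch} is one of several equal segments of a part. Stretches and batches are separated by gaps as above. We write $\bar S$ for the mean of the covariance matrices of $R$ stretches.

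\begin{definition}\label{d2}
The robust Kronecker PVC estimator is computed as follows.
\begin{enumerate}
\item Standardize by the square root of the mean of $R$ matrices $\bar S^{-1}$, computed from disjoint stretches of the first part.
\item For every power of two $\ell\le p$, obtain candidates from the second part in two ways.
\begin{enumerate}
\item In each of $R$ batches, let $Y_i$ be the mean of $S_b\otimes S_b'$ over consecutive pairs of blocks. Apply Lemma~\ref{round} to
$\hat T=\{R^{-1}\sum_i(I+Y_i)^{-1}\}^{-1}-2I$.
\item Make $R$ runs of the iteration in Definition~\ref{d3}, on disjoint batches.
\end{enumerate}
\item Proceed as in Definition~\ref{d1}, but with truncated means in the manner of Minsker (2018). That is, compute $\hat S$ and $\hat M(v)$ in each of the $N_0$ stretches of the third part, truncate their eigenvalues at $N_0^{1/2}$, and average.
\end{enumerate}
\end{definition}

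The iteration in step 2(b) uses rough estimates to detect volatility bursts, and the observations following the bursts to improve the estimates. Smaller and more frequent bursts can then be detected.

\begin{definition}\label{d3}
Let $\delta=\varepsilon/20$ and $J=\lceil2(K+1)/\delta\rceil$, and let $U_0$ be the smallest power of $p^\delta$ with $\ell U_0^2\ge p^{1+2\delta}$. A run passes through the levels $U=U_0,U_0p^{-\delta},\dots,p^\delta$. At each level it computes $J$ vectors. Each is obtained from a random unit vector by $J$ steps
\[
v\mapsto\bar S^{-1}Gv,\qquad G=\sum_{b\text{ selected}}S_b',
\]
with a new batch for every $\bar S$ and every $G$. The pairs $(S_b,S_b')$ in a batch are spaced $\lceil2\ell\log^2p\rceil$ observations apart. At the first level a single pair is selected. At later levels, pair $b$ is selected if
\[
\tr S_b\le p\log p\quad\text{and}\quad v^TS_bv\ge U\ \text{ for all $J$ vectors $v$ of the previous level},
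\]
where the length of each $v$ is a power of two between $1$ and $p$. All choices of the single pairs and of the lengths are tried. The nonzero vectors of the last level, normalized to unit length, are the candidates.
\end{definition}

The number of levels and $J$ are bounded. Both estimators therefore run in time $p^{O(1)}$, with an exponent depending on $K$ and $\varepsilon$.

\subsection{Asymptotic properties}

We say that an estimator \emph{extracts} a set $\mathcal J$ of components if the following holds with probability tending to one. The returned vectors can be labelled $\hat\gamma_j$ by distinct indices $j$, these indices include $\mathcal J$, and
\[
\max_j\err_j(\hat\gamma_j)\le p^{o(1)}\sqrt{p/n}.
\]
In particular, no spurious direction is returned.

\begin{theorem}\label{sv}
Assume (A1) and (A2). If $n\sum_{\tau=1}^n\nu_{\tau j}^2\ge p^{2+\varepsilon}$ for some $j$, then the Kronecker PVC estimator extracts all heteroscedastic components.
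\end{theorem}

\begin{theorem}\label{garch}
Assume (A3) and $n\ge p^{1+\varepsilon}$. The robust Kronecker PVC estimator extracts all GARCH components $j$ for which
\[
n\ge p^\varepsilon n_j^*,\qquad n_j^*=L_j\,(p/L_j)^{\min\{2,\,\kappa_j/4\}}.
\]
\end{theorem}

In Theorem~\ref{garch} each component is found at its own threshold. The others may have heavier or lighter tails, be more or less persistent, or lie below their thresholds.

The minimum distance index (Ilmonen et al., 2010) of a matrix with rows $\hat\gamma_1,\dots,\hat\gamma_p$ is at most $\{\sum_j\err_j^2(\hat\gamma_j)/(p-1)\}^{1/2}$. This gives the following.

\begin{corollary}
If all $p$ components are heteroscedastic and satisfy the condition of Theorem~\ref{sv} or~\ref{garch}, then with probability tending to one exactly $p$ vectors are returned, and their minimum distance index is at most $p^{o(1)}\sqrt{p/n}$.
\end{corollary}

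\section{Lower bounds for polynomial estimators}

We use the low-degree mean squared error of Schramm and Wein (2022). Its scope and limits as evidence of hardness are discussed by Wein (2025). Let the first component be heteroscedastic and the others white noise. Let $\Omega$ be a uniformly distributed orthogonal matrix with first column $u$. The target is $uu^T$, so the estimator $0$ has squared error one. The estimator may depend on the law of the components.

\begin{theorem}\label{lower}
Suppose that one of the following holds.
\begin{itemize}
\item[(i)] The first component satisfies (A1), with arbitrary autocorrelations $\rho_\tau$, and $n\sum_{\tau=0}^n\rho_\tau^2\le p^{2-\varepsilon}$.
\item[(ii)] The first component satisfies (A3), $L_1\le p^{1-\varepsilon}$ and $n\le p^{-\varepsilon}n_1^*$.
\end{itemize}
Then, uniformly over matrices $F$ whose entries are polynomials of degree at most $p^{\varepsilon/40}$ in $x_1,\dots,x_n$,
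\[
\E\|F-uu^T\|_F^2\ge1-o(1).
\]
\end{theorem}

Under (A2) the sums $\sum_{\tau=0}^n\rho_\tau^2$ and $\sum_{\tau=1}^n\nu_{\tau1}^2$ have the same order, so (i) matches Theorem~\ref{sv}. Part (ii) matches Theorem~\ref{garch}. In the excluded range $L_1>p^{1-\varepsilon}$, the threshold $n_1^*$ is already below $p^{1+\varepsilon}$. The obstruction is not a lack of information.

\begin{proposition}\label{info}
In the model of this section, assume (A1) and (A2), or (A3). If $n\ge p^{1+\varepsilon}$, then any maximizer $\hat u$ of $\sum_t\cos(v^Tx_t)$ over unit vectors $v$ satisfies $|\hat u^Tu|\to_P1$.
\end{proposition}

\section{Examples}

Table~\ref{tab} evaluates the thresholds. For long memory with $d>1/4$, the left side of \eqref{law} has order $n^{4d}$. The value $d=0.4$, typical of exchange rate volatility (Andersen et al., 2003), gives $p^{1.25}$. This gain is due entirely to the temporal dependence: by Theorem~\ref{lower}(i), polynomial estimators fail below $p^{2-\varepsilon}$ for iid data with the same marginal distribution.

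\begin{table}[ht]
\centering
\caption{Threshold sample sizes, up to factors $p^{\pm\varepsilon}$. Here $1\le L\le p^{1-\varepsilon}$.}\label{tab}
\begin{tabular}{ll}\hline
Volatility model & Threshold\\ \hline
Stochastic volatility, $\rho_\tau=e^{-\tau/L}$ & $p^2/L$\\
Long memory, $\rho_\tau\asymp\tau^{2d-1}$, $0<d\le1/4$ & $p^2$\\
Long memory, $\rho_\tau\asymp\tau^{2d-1}$, $1/4<d<1/2$ & $p^{1/(2d)}$\\
GARCH(1,1), $\kappa\ge8$ & $p^2/L$\\
GARCH(1,1), $4<\kappa<8$ & $p\,(p/L)^{\kappa/4-1}$\\ \hline
\end{tabular}
\end{table}

The two GARCH regimes meet on the curve $\beta^4+4\beta^3\alpha+18\beta^2\alpha^2+60\beta\alpha^3+105\alpha^4=1$. This is the boundary of the parameter region treated by Miettinen et al.\ (2018).

\section{Conclusion}

Volatility clustering lowers the sample size for tractable ICA from $p^2$ towards $p$, by an amount which the memory and the tails of the volatility determine. The results have three limitations. The lower bounds concern polynomial estimators and do not exclude all polynomial-time algorithms. The estimators are designed to reach the thresholds, and their running times have large exponents. Finally, linear autocorrelations and GARCH components with infinite fourth moments are not covered.

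\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Adamczak, R. and P. Wolff (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162.
\item Andersen, T. G., T. Bollerslev, F. X. Diebold and P. Labys (2003). Modeling and forecasting realized volatility. \emph{Econometrica} 71.
\item Anderson, J., N. Goyal, A. Nandi and L. Rademacher (2015). Heavy-tailed independent component analysis. arXiv:1509.00727.
\item Auddy, A. and M. Yuan (2025). Large dimensional independent component analysis: statistical optimality and computational tractability. \emph{Ann. Statist.} 53.
\item Bandeira, A. S., A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein and I. Zadik (2022). The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}.
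\item Bi, Y., Y. Guo, J. Cai, X. Li, Z. Li and V. D. Calhoun (2026). From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228.
\item Boswijk, H. P. and R. van der Weide (2011). Method of moments estimation of GO-GARCH models. \emph{J. Econometrics} 163.
\item Breidt, F. J., N. Crato and P. de Lima (1998). The detection and estimation of long memory in stochastic volatility. \emph{J. Econometrics} 83.
\item Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1.
\item Goyal, N., S. Vempala and Y. Xiao (2014). Fourier PCA and robust tensor decomposition. \emph{STOC}.
\item Hu, Y.-P. and R. S. Tsay (2014). Principal volatility component analysis. \emph{J. Bus. Econom. Statist.} 32.
\item Hyv\"arinen, A. (2001). Blind source separation by nonstationarity of variance: a cumulant-based approach. \emph{IEEE Trans. Neural Networks} 12.
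\item Ilmonen, P., K. Nordhausen, H. Oja and E. Ollila (2010). A new performance index for ICA: properties, computation and asymptotic analysis. \emph{LVA/ICA}.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Mao, C. and A. S. Wein (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
\item Matteson, D. S. and R. S. Tsay (2011). Dynamic orthogonal components for multivariate time series. \emph{J. Amer. Statist. Assoc.} 106.
\item Miettinen, J., M. Matilainen, K. Nordhausen and S. Taskinen (2018). Extracting conditionally heteroscedastic components using ICA. arXiv:1811.10963.
\item Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.} 46.
\item Nelson, D. B. (1990). ARCH models as diffusion approximations. \emph{J. Econometrics} 45.
\item Pham, D.-T. and J.-F. Cardoso (2001). Blind separation of instantaneous mixtures of nonstationary sources. \emph{IEEE Trans. Signal Process.} 49.
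\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206.
\item Schramm, T. and D. Steurer (2017). Fast and robust tensor decomposition with applications to dictionary learning. \emph{COLT}.
\item Schramm, T. and A. S. Wein (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50.
\item Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8.
\item van der Weide, R. (2002). GO-GARCH: a multivariate generalized orthogonal GARCH model. \emph{J. Appl. Econometrics} 17.
\item Wein, A. S. (2025). Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748.
\end{list}}

\section*{Appendix}

\subsection*{Notation and tools}

Positive constants $c,C$ depend only on fixed quantities such as $K$ and $\varepsilon$. We write $a\lesssim b$ for $a\le Cb$, and $a\preceq b$ for $a\le p^{o(1)}b$ with a deterministic exponent. A quantity is \emph{negligible} if it is $O(p^{-k})$ for every $k$. An event is \emph{overwhelming} if its complement has negligible probability. We put $Q=p/\ell$, and $\|\cdot\|_k$ is the $L^k$ norm. The following inequalities are used.
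\begin{itemize}
\item[(T1)] Let $X_i$ be independent centered symmetric $m\times m$ matrices with $\lambda_{\max}(X_i)\le b$, and let $v=\|\sum\E X_i^2\|$. Then $\P\{\lambda_{\max}(\sum X_i)\ge t\}\le m\exp\{-t^2/(2v+2bt/3)\}$ (Tropp, 2015).
\item[(T2)] A centered Gaussian $p\times p$ matrix $Y$ with $\|\E YY^T\|,\|\E Y^TY\|\le v$ satisfies $\E\|Y\|\le(2v\log2p)^{1/2}$ (Tropp, 2015).
\item[(T3)] A Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F-\E F\|_k\le C\sqrt k\,\||\nabla F|\|_k$ for $k\ge2$ (Pisier, 1986). In particular, $|F-\E F|\preceq\mathrm{Lip}(F)$ is overwhelming.
\item[(T4)] A polynomial $f$ of degree at most $D$ in Gaussian variables satisfies $\|f\|_k\le(k-1)^{D/2}\|f\|_2$ for real $k\ge2$ (Janson, 1997).
\end{itemize}
We also apply (T1) to polynomially bounded summands for which the bound $b$ is only overwhelming. Truncating and recentering them has a negligible effect.

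Let $W$ be the mixing matrix of the standardized data. Unless stated otherwise we work in source coordinates, where $x_t$ becomes $s_t$ and an unmixing vector $v$ becomes $W^Tv$.

In both models the signs of the $s_{tj}$ are iid uniform and independent of the magnitudes $|s_{tj}|$. Let $\E_\pm$ denote averaging over signs. If the weights $w_t$ do not depend on the signs being averaged, the off-diagonal part $O$ of $\sum_tw_ts_ts_t^T$ satisfies
\begin{equation}\label{signs}
\E_\pm O=0,\qquad \E_\pm O^2=\diag(o_1,\dots,o_p),\qquad o_j=\sum_tw_t^2\sum_{k\ne j}s_{tj}^2s_{tk}^2 .
\end{equation}

\subsection*{Properties of a GARCH(1,1) process}

Drop the index $j$ and put $\lambda=\alpha+\beta=1-\omega$, $q=\kappa/2$ and $a_t=\alpha z_t^2+\beta$. Then $h_{t+1}=\omega+a_th_t$.

\begin{lemma}\label{facts}
Under (A3), the following hold for every fixed $\vartheta>0$.
\begin{itemize}
\item[(a)] For $1\le r<q$, we have $\E a^r\le1-\omega(q-r)/(q-1)$ and $\|h\|_r\le r(q-1)/(q-r)$.
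\item[(b)] $\alpha^2\asymp\omega$, $\lambda^L\gtrsim1$, $\var h\asymp1$ and $\nu_\tau\asymp\lambda^\tau$.
\item[(c)] Let $S,S'$ be the means of $s_t^2$ in adjacent blocks of length $\ell\le L$. Then $\P(S\ge U,S'\ge U)\gtrsim U^{-q-\vartheta}$ for $U\ge1$.
\item[(d)] The $\beta$-mixing coefficient of $(s_t)$ across a gap of $k$ observations is at most $L^{3/2}\lambda^k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $r\mapsto\E a^r$ is convex, with value $1-\omega$ at $1$ and value $1$ at $q$. This gives the first bound, and also
\begin{equation}\label{above}
\E a^m\ge1+\omega(m-q)/(q-1),\qquad m>q .
\end{equation}
Minkowski's inequality shows that $\|h\|_r<\infty$. By convexity,
\begin{equation}\label{drift}
h_{t+1}^r\le a_t^rh_t^r+r\omega h_{t+1}^{r-1}.
\end{equation}
Taking expectations and using $\E h^{r-1}\le\|h\|_r^{r-1}$ gives the second bound.

(b) From $\E a^2=\lambda^2+2\alpha^2<1$ we get $\alpha^2\le\omega$. A Taylor expansion at $\lambda$ gives $1=\E a^q\le\lambda+C\alpha^2$, so $\alpha^2\gtrsim\omega$. Also $1=\E a^q\le\lambda^q\E|z|^{2q}$. Thus $\lambda\gtrsim1$, and so $\lambda^L=(1-\omega)^{1/\omega}\gtrsim1$. The other claims follow from $\var h=2\alpha^2\E h^2/(1-\lambda^2)$ and $\nu_\tau=\lambda^{\tau-1}(\alpha\var s^2+\beta\var h)$.

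(c) Fix $m>q$. On $\{a>b\}$ with $b\ge2$ we have $a\le2\alpha z^2$, so $\E(a^m;a>b)\lesssim\alpha^2/b$. By \eqref{above}, $\E(a^m;a\le b)\ge1+c\omega$ for a large constant $b$.

Let $f(y)=y^m$ on $[0,bx]$, continued by its tangent line. For $y\le x$ we have $\E f(ay)\ge f(y)+c\omega y^m$. For $y>x$, Jensen's inequality gives $\E f(ay)\ge f(\lambda y)\ge f(y)-\omega m(bx)^{m-1}y$. Stationarity gives $\E f(h)\ge\E f(ah)$, and therefore
\[
\E(h^m;h\le x)\lesssim x^{m-1}\E(h;h>x)\le x^{m-1}\|h\|_r\P(h>x)^{1-1/r}.
\]
The left side is $\gtrsim1$ for large $x$, since $\E h=1$ and $\E h^2\lesssim1$. Taking $m$ and $r$ close to $q$ gives $\P(h>x)\gtrsim x^{-q-\vartheta}$.

Now $s_t^2\ge h_1a_1\cdots a_{t-1}z_t^2$. Hence $S\ge h_1Y$ and $S'\ge h_1Y'$, where $Y,Y'$ are increasing functions of $z_1^2,\dots,z_{2\ell}^2$ and independent of $h_1$. Their means are at least $\lambda^{2L}$ and their second moments at most $3$. The Paley--Zygmund and Harris inequalities give $\P(Y\ge c,Y'\ge c)\gtrsim1$, which proves (c).

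(d) Start two processes from $h$ and $h'$. Along the same observed path, their conditional variances differ by $\beta^i|h-h'|$ after $i$ steps, and both are at least $\omega$. The Kullback--Leibler divergence between $N(0,v)$ and $N(0,v')$ is at most $(v-v')^2/(2vv')$. By the chain rule and Pinsker's inequality, the two laws are within $L^{3/2}|h-h'|/2$ in total variation. Two stationary volatilities driven by the same innovations for $k$ steps satisfy $\E|h-h'|\le2\lambda^k$. This proves (d).
\end{proof}

By (d), different parts, batches and stretches may be treated as independent under (A3), at negligible cost in total variation. The same holds for blocks of component $j$ that are $L_j\log^2p$ observations apart.

\subsection*{Proof of Lemma~\ref{round}}

Put $\theta=\eta/6$, $\eta_0=\theta^6/(9C_0)$ and $k=\lceil C_0/\eta_0\rceil$. Let $Z$ be a $p\times p$ standard Gaussian matrix. We construct orthogonal projections $\Pi_i$ of ranks $d_i$, starting from $\Pi_0=I$.

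Obtain $T_i$ from the map $A\mapsto\hat T(\Pi_iA\Pi_i)$ by deleting its singular values not exceeding $2\eta_0$. Then $T_i$ is within $3\eta_0$ of the map $A\mapsto T(\Pi_iA\Pi_i)$. The latter has squared Frobenius norm $\sum_jc_j^2|\Pi_iu_j|^4\le C_0^2d_i$. By Weyl's inequality, $\|T_i\|_F^2\le4C_0^2d_i$. Hence
\[
\E\{T_i(Z)T_i(Z)^T+T_i(Z)^TT_i(Z)\}
\]
has trace at most $8C_0^2d_i$. Let $\Pi_{i+1}$ project onto its eigenvectors with eigenvalues above $16C_0^2$. Then $d_{i+1}\le d_i/2$, so the projections vanish after $O(\log p)$ steps.

For every $i$, the algorithm draws polynomially many copies of $Y=\Pi T_i(Z)\Pi$, where $\Pi=I-\Pi_{i+1}$. For each copy it takes a $\theta$-net of the unit ball in the span of the $k$ leading right singular vectors, and lists the normalized nonzero elements.

Let $u=u_j$ with $c_j\ge1/C_0$. There is an $i$ with $|\Pi_iu|\ge\theta>|\Pi_{i+1}u|$. Write $Z=\zeta uu^T+Z'$, where $\zeta=u^TZu$ is independent of $Z'$. By Jensen's inequality and (T2), $\E\|\Pi T_i(Z')\Pi\|\le\E\|Y\|\le C\sqrt{\log p}$. With probability at least $p^{-C'}$, this norm is at most $2C\sqrt{\log p}$ and $\zeta\ge2C\sqrt{\log p}/\eta_0$. On that event,
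\[
\|Y/\zeta-N\|\le4\eta_0,\qquad N=\Pi\,T(\Pi_iuu^T\Pi_i)\,\Pi .
\]
Here $\tr N\le C_0$ and $N\ge C_0^{-1}\theta^4(\Pi u)(\Pi u)^T$. The $(k+1)$th singular value of $Y/\zeta$ is thus at most $5\eta_0$. A unit vector $y$ orthogonal to the $k$ leading right singular vectors then has $|Ny|\le9\eta_0$, and so $|y^T\Pi u|\le\theta$. Hence $u$ is within $2\theta$ of their span, within $3\theta$ of the net, and within $6\theta$ of a listed vector. Enough copies make the total failure probability smaller than $e^{-p}$. \qed

\subsection*{The final step of the estimators}

Let $M_j=\E\{\varphi(s_{0j})s_1s_1^T\}$.

\begin{lemma}\label{final}
Let $\Lambda$ be large, $\eta$ small and $n\ge p^{1+c}$. Suppose that the following hold in source coordinates, uniformly over the candidates $v$, with probability tending to one.
\begin{itemize}
\item[(a)] $\hat S$ and $\hat M(v)$ are within $p^{o(1)}\sqrt{p/n}$ of diagonal matrices, $\|\hat S-I\|=o(1)$ and $\|\hat M(v)\|\lesssim1$.
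\item[(b)] $\|\hat M(v)-M_j\|\lesssim|v\pm e_j|+o(1)$ for all $j$ and both signs.
\item[(c)] Each $j$ in a set $\mathcal J$ of heteroscedastic components has a candidate within $2\eta$ of $e_j$ or $-e_j$.
\end{itemize}
Then $\mathcal J$ is extracted.
\end{lemma}

\begin{proof}
By (a), $\hat S^{-1/2}\hat M(v)\hat S^{-1/2}$ is within $p^{o(1)}\sqrt{p/n}$ of a diagonal matrix. If the eigenvalue gap is at least $1/\log p$, the Davis--Kahan theorem places $\gamma$ within $p^{o(1)}\sqrt{p/n}$ of a coordinate axis. Exactly one vector is kept for each axis that occurs.

Next,
\[
M_j=\E\varphi(s_{0j})\,I+\cov\{\varphi(s_{0j}),s_{1j}^2\}\,e_je_j^T .
\]
In both models $\nu_{1j}\gtrsim1$, and $s_{0j}^2$ has a bounded moment of some order $r>2$. The covariance is therefore at least $\nu_{1j}/2$ for large $\Lambda$. By (b), the candidate in (c) passes the gap test when $\eta$ is small, and its axis is $e_j$.
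\end{proof}

\subsection*{Proof of Theorem~\ref{sv}}

\emph{Block length.} Put $V_m=\sum_{\tau=0}^m\rho_\tau^2$. Then $nV_n\gtrsim p^{2+\varepsilon}$, and so $n\gtrsim p^{1+\varepsilon/2}$. Let $m=\lfloor np^{-\varepsilon/4}\rfloor\ge p$. Monotonicity of $\rho$ gives $nV_m\gtrsim p^{2+3\varepsilon/4}$. By (A2), $\rho_\tau^2\lesssim(\tau/m)^{-2/K}V_m/m$ for $\tau\ge m$, and so $V_n/n\le p^{-c}V_m/m$.

Let $\bar\rho_\ell$ be the mean of $\rho_{t'-t}$ over $1\le t\le\ell<t'\le2\ell$. Since $\bar\rho_\ell\ge\rho_{2\ell-1}$ and $\rho_1\gtrsim1$, we have $V_m\lesssim\sum\ell\bar\rho_\ell^2$, where the sum is over the powers of two $\ell\le m$. Choose $\ell$ with the largest term and write $\bar\rho=\bar\rho_\ell$. As $B\asymp n/\ell$,
\begin{equation}\label{scale}
B\ge p^c,\qquad B\bar\rho^2\ge p^cQ^2,\qquad (V_\ell/\ell)^{1/2}\preceq\bar\rho,\qquad \chi^2:=(V_n/n)^{1/2}\le p^{-c}\bar\rho .
\end{equation}

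\emph{Truncation.} Truncate all $g_{tj}$ and $z_{tj}$ at $\pm\log^{2/3}p$. This leaves the data unchanged on an overwhelming event and alters moments negligibly. Now $s_{tj}^2\preceq1$. Let $\Sigma_k=(\rho_{|t-t'|})_{t,t'\le k}$, so that $\|\Sigma_k\|\le\|\Sigma_k\|_F\lesssim(kV_k)^{1/2}$. The vector $k^{-1/2}(s_{tj}^2)_{t\le k}$ is then a function of a standard Gaussian vector with Lipschitz constant $\preceq(V_k/k)^{1/4}$. All bounds below hold on overwhelming events, simultaneously in all indices.

\emph{Diagonal parts.} Write $S_b-S_{b+B}=D_b+O_b$ and $S_b'-S_{b+B}'=D_b'+O_b'$, with diagonal and off-diagonal parts. Put $d_j=B^{-1/2}(D_{b,jj})_{b\le B}$, and define $d_j'$ likewise. The map $B^{-1}\sum_bD_b\otimes D_b'$ multiplies entry $(j,l)$ of a matrix by $d_j^Td_l'$.

We have $\E d_j^Td_l'=0$ for $j\ne l$, and also for $j=l$ if the component is white noise. For a heteroscedastic component, $c_j:=\E d_j^Td_j'$ is twice the mean of $\nu_{t'-t,j}$ over adjacent blocks, minus two means over lags of order $n$. The latter are $O(\chi^2)$ by monotonicity, so $c_j\asymp\bar\rho$.

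By (T3) and \eqref{scale}, $\|D_b\|^2\preceq\bar\rho$ and $\E|d_j|^2\preceq\bar\rho$, and the same holds with primes. The norms $|d_j\pm d_l'|$ have Lipschitz constants $\preceq\chi$. They are therefore within $p^{o(1)}\chi$ of their root mean squares. By polarization,
\[
|d_j^Td_l'-\E d_j^Td_l'|\preceq\chi\bar\rho^{1/2}+\chi^2\le p^{-c}\bar\rho .
\]

\emph{Off-diagonal parts.} Condition on the magnitudes. The matrices $O_b,O_b'$ are independent and centered. By \eqref{signs} and (T1), $\|\E_\pm O_b^2\|\preceq Q$ and $\|O_b\|\preceq Q+Q^{1/2}$. Apply (T1) to the means of $O_b\otimes O_b'$, $D_b\otimes O_b'$ and $O_b\otimes D_b'$. Their norms are
\[
\preceq\frac{Q+(\bar\rho Q)^{1/2}}{B^{1/2}}+\frac{Q^2+Q+\bar\rho}{B}\le p^{-c}\bar\rho ,
\]
by \eqref{scale}. Thus $\hat T$ is within $o(\bar\rho)$ of the map \eqref{T} with $u_j=e_j$ and the weights $c_j$ above.

A sample covariance matrix over a fixed set of order $n$ times has diagonal entries within $p^{o(1)}\chi$ of one, by (T3). Its off-diagonal part has norm $\preceq\sqrt{p/n}$, by (T1). Hence $W$ is within $o(1)$ of an orthogonal matrix. Lemma~\ref{round} therefore applies to $\hat T/\|\hat T\|$ in the standardized coordinates, and gives condition (c) of Lemma~\ref{final}.

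\emph{Final step.} Condition on everything except the signs at the even times of the third part. This fixes the polynomially many candidates and the weights $\varphi(v^Ts_t)$. Condition (a) then follows from \eqref{signs}, (T1) and the preceding paragraph.

By (T3), the averages of $\varphi(s_{tj})s_{t+1,l}^2$ and $s_{t+1,l}^4$ are within $o(1)$ of their means for all $j,l$. Since $\varphi$ is even and Lipschitz, the Cauchy--Schwarz inequality gives, for every $v$,
\[
\bigl|\ave\{\varphi(v^Ts_t)-\varphi(s_{tj})\}s_{t+1,l}^2\bigr|\lesssim\bigl[\ave\{(v\pm e_j)^Ts_t\}^2\bigr]^{1/2}\lesssim|v\pm e_j| .
\]
This proves (b), and the theorem follows from Lemma~\ref{final}. \qed

\subsection*{Proof of Theorem~\ref{garch}}

\emph{Steps 1 and 3.} By \eqref{signs} and Lemma~\ref{facts}(a), the covariance matrix $X$ of a stretch has $\|\E X^2\|\lesssim1$. Since $I-X\le I$, (T1) shows that $\bar S\ge(1-o(1))I$ is overwhelming.

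For the other direction, $1/y\ge\psi(y):=\max(0,1-|y-1|)$ for $y>0$. As $\|\E(\bar S-I)^2\|\lesssim1/R$, we have $\E\psi(\bar S)\ge(1-o(1))I$. By (T1), the same bound is overwhelming for the mean of $R$ copies of $\psi(\bar S)$. The matrix $W^TW$ is the mean of the $\bar S^{-1}$ in source coordinates, so $W^TW=I+o(1)$. From now on we condition on such a $W$.

In step 3 the candidates are independent of the data used. Let $X$ be the version of $\hat S$ or $\hat M(v)$ for one stretch. Again $\|\E X^2\|\lesssim1$ by \eqref{signs}, also in the standardized coordinates. Truncation causes a bias of at most $\|\E X^2\|N_0^{-1/2}$. By (T1), the truncated mean is within $p^{o(1)}N_0^{-1/2}\preceq\sqrt{p/n}$ of $\E X$ on an overwhelming event. In source coordinates these expectations are $I$ and $\E\{\varphi(v^Ts_0)s_1s_1^T\}$. The latter is diagonal, and within $C|v\pm e_j|$ of $M_j$ by the Cauchy--Schwarz inequality.

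Conditions (a) and (b) of Lemma~\ref{final} thus hold. It remains to show, for each component above its threshold, that the existence of a suitable candidate is overwhelming. Call this component 1, drop its index from $L$ and $q=\kappa/2$, and take $\ell\in(L/2,L]$.

\medskip
\emph{Step 2(a), for $\kappa\ge8$.} Let $B$ be the number of pairs in a batch, so that $B\succeq p^\varepsilon Q^2$. Write $Y$ for one of the $Y_i$. Then $\E Y=I+T$, with $0\le c_j\lesssim1$ and $c_1\gtrsim1$ by Lemma~\ref{facts}(b). We claim that
\begin{equation}\label{res}
\|\E(I+Y)^{-1}-(2I+T)^{-1}\|=o(1).
\end{equation}

The map $\E_\pm Y$ multiplies entry $(j,l)$ by $\Delta_{jl}=B^{-1}\sum_bS_{b,jj}S_{b,ll}'$. All $S_{b,jj}$ have a bounded moment of some order $r>2$, so the summands are uniformly integrable. A batch is much longer than $p\log^2p$. Truncation and Lemma~\ref{facts}(d) therefore give $\E|\Delta_{jl}-\E\Delta_{jl}|\le\xi^2$ for some $\xi=o(1)$, uniformly in $j,l$. Call $(j,l)$ good if
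\[
|\Delta_{jl}-\E\Delta_{jl}|\le\xi\quad\text{and}\quad S_{b,jj},\,S_{b,ll}'\le B^{1/2}\ \text{ for all }b .
\]
This depends only on the magnitudes, and fails with probability $\lesssim\xi+B^{1-r/2}=o(1)$.

Fix $A$ with $\|A\|_F=1$, and let $A^\circ$ retain only its good entries. Then $\E\|A-A^\circ\|_F^2=o(1)$. Let $o_{bj}$ and $o_{bl}'$ be the quantities in \eqref{signs} for $S_b$ and $S_b'$. Their $L^2$ norms are $\lesssim Q$, and
\[
\E_\pm\|(Y-\E_\pm Y)A^\circ\|_F^2=\frac1{B^2}\sum_{b,j,l}(A_{jl}^\circ)^2\bigl(o_{bj}o_{bl}'+S_{b,jj}^2o_{bl}'+o_{bj}S_{b,ll}'^2\bigr).
\]
On good entries $S_{b,jj}^2\le B^{1/2}S_{b,jj}$, and likewise for $S'_{b,ll}$. The expectation is thus $\lesssim Q^2/B+Q/B^{1/2}=o(1)$. It follows that $(I+Y)A^\circ-(2I+T)A\to0$ in $L^2$. Since $Y$ is positive semidefinite, $\|(I+Y)^{-1}\|\le1$. Hence $(I+Y)^{-1}(2I+T)A-A\to0$ in $L^2$, uniformly in $A$. This proves \eqref{res}.

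By (T1), the mean of the $R$ matrices $(I+Y_i)^{-1}$ is within $o(1)$ of its expectation on an overwhelming event. With $\mathcal W=W\otimes W$, the corresponding matrix in the standardized coordinates is
\[
(I+\mathcal WY\mathcal W^T)^{-1}=\mathcal W^{-T}\{(\mathcal W^T\mathcal W)^{-1}+Y\}^{-1}\mathcal W^{-1},
\]
where $\mathcal W$ acts by $A\mapsto WAW^T$. Replacing $W$ by its orthogonal polar factor changes this by $o(1)$, uniformly in $Y\ge0$. So $\hat T$ is within $o(1)$ of a map \eqref{T}, and Lemma~\ref{round} supplies the candidate.

\medskip
\emph{Step 2(b), for $\kappa<8$.} The $R$ runs are independent. It suffices to show that one run yields, with probability $\gtrsim1$, a candidate within $o(1)$ of $\pm e_1$.

A batch contains $B\succeq p^\varepsilon Q^{q/2}$ pairs, and for component 1 these are independent. Put $N=1$ at the first level and $N=BU^{-q}$ at later levels. Since $Qp^{2\delta}\le U_0^2\le Qp^{4\delta}$ and $2<q<4$, every level satisfies
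\begin{equation}\label{levels}
p^\delta\le U\le p^{0.6},\qquad BU^{-q}\ge p^{\varepsilon/2},\qquad \ell NU^2\ge p^{1+2\delta}.
\end{equation}

Let $\mathcal B$ be the set of pairs selected for a matrix $G$. At the first level we follow the choice in which $\mathcal B$ consists of the pair with the largest $S_{b,11}'$, and we put $\mathcal B_+=\mathcal B$. At later levels we put $\mathcal B_+=\{b:S_{b,11}\ge U/16\}$. In both cases $\mathcal B_+$ and $G_+=\sum_{b\in\mathcal B_+}S_{b,11}'$ depend only on the magnitudes of component 1. Let $\mathcal E$ be the event
\[
\mathcal B\subset\mathcal B_+,\qquad|\mathcal B_+|\preceq N,\qquad NU\preceq G_+\preceq G_{11},
\]
with the factors $p^{o(1)}$ supplied by part (ii) below. This event does not depend on the signs in the second blocks. We use induction over the levels, in two parts.

\smallskip
(i) \emph{Suppose that $\P(\mathcal E)\ge1/2$ given the previous levels. Then the $J$ vectors of this level are conditionally independent, and each has a success event of probability $\gtrsim1$ such that}
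\begin{equation}\label{deloc}
\max_{l\ne1}\E\{(v_l/v_1)^2\mid\text{success}\}\lesssim(Up^{-3\delta/2}+1/R)/p .
\end{equation}

Fix $v$ and $l\ne1$, and let $v_{-1}=v-v_1e_1$. Averaging $(Gv)_l^2$ over the signs in the second blocks gives
\[
G_{ll}^2v_l^2+\ell^{-2}\sum_t\sum_{k\ne l}s_{tl}^2s_{tk}^2v_k^2,
\]
where $t$ ranges over the selected second blocks. On $\mathcal E$ we may enlarge $\mathcal B$ to $\mathcal B_+$, and then integrate over components $2,\dots,p$. With \eqref{levels}, this yields
\begin{equation}\label{Gstep}
\E\Bigl\{\frac{(Gv)_l^2}{G_{11}^2};\mathcal E\Bigr\}\preceq\frac{v_l^2}{U^2}+\frac{v_1^2}{\ell NU}+\frac{|v_{-1}|^2}{\ell NU^2}\le p^{-2\delta}\Bigl(v_l^2+\frac{Uv_1^2+|v_{-1}|^2}p\Bigr).
\end{equation}

Next write $\bar S=XX^T$. The rows $X_l$ of $X$ are independent, with covariance matrix $I/(2pR)$. Let the subscript $-l$ denote deletion of component $l$. Block inversion gives, for fixed $w$,
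\[
(\bar S^{-1}w)_l=(\bar S^{-1})_{ll}(w_l-X_l^Ty),\qquad y=X_{-l}^T\bar S_{-l}^{-1}w_{-l}.
\]
The vector $y$ is independent of $X_l$, and $|y|^2\le2|w|^2$ when $\bar S_{-l}\ge I/2$. Therefore
\begin{equation}\label{Sstep}
\E\{(\bar S^{-1}w)_l^2;\ \bar S\ge I/2\}\lesssim w_l^2+|w|^2/(pR).
\end{equation}

Call a step successful if $\mathcal E$ holds, $\bar S\ge I/2$, $\bar S_{11}\le2$, and $w=Gv$ satisfies
\[
|w_1|\ge G_{11}|v_1|,\qquad|(\bar S^{-1}w)_1|\ge|w_1|/2 .
\]
Changing the sign of component 1 in the second blocks negates $w_1-G_{11}v_1$ and preserves $\mathcal E$. The first inequality thus has probability at least $1/2$ given $\mathcal E$. The same argument applies to the second, since $(\bar S^{-1})_{11}\ge1/\bar S_{11}$. Each step is therefore successful with conditional probability $\gtrsim1$.

The success event requires $|v_1|\ge cp^{-1/2}$ at the start, and $J$ successful steps. Let $\sigma_i$ be the maximum over $l\neq1$ of $\E\{(v_l/v_1)^2;\text{ success so far}\}$ after $i$ steps. Then $\sigma_0\lesssim p$, and \eqref{Gstep} and \eqref{Sstep} give
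\[
\sigma_{i+1}\le p^{-3\delta/2}(\sigma_i+U/p)+C/(pR).
\]
As $J\ge2/\delta$, this proves \eqref{deloc}.

\smallskip
(ii) \emph{The hypothesis of (i) holds at the first level. At a later level it holds with probability $1-o(1)$, given the success of the $J$ previous vectors.}

At the first level, $\max_bS_{b,11}'\ge U_0$ with probability $1-o(1)$, by Lemma~\ref{facts}(c) and \eqref{levels}. This implies $\mathcal E$.

Consider a later level $U$. The previous vectors remain independent after conditioning on their success. We follow the choice of lengths for which each has $1\le|v_1|\le2$. By \eqref{deloc}, this choice is available with probability $1-o(1)$, and $\E v_l^2\lesssim Up^{-1-\delta/2}$ for $l\ne1$.

Hoeffding's inequality for the signs shows that $v_{-1}^TS_bv_{-1}\le\log^2p\sum_{l\ne1}v_l^2S_{b,ll}$ is overwhelming. Call $v$ accurate for $b$ if the right side is at most $U/4$. In that case
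\begin{equation}\label{acc}
\bigl|(v^TS_bv)^{1/2}-|v_1|S_{b,11}^{1/2}\bigr|\le U^{1/2}/2 .
\end{equation}
Fix the batch and a pair that passes the trace test. By Markov's inequality, each vector is inaccurate with probability $\preceq p^{-\delta/2}$, independently of the others. Since $Bp^{-J\delta/2}\le1/p$, with probability $1-o(1)$ every such pair has an accurate vector. Then \eqref{acc} gives $\mathcal B\subset\mathcal B_+$.

Let $\mathcal B_-=\{b:4U\le S_{b,11}\le p,\ S_{b,11}'\ge U\}$. By Lemma~\ref{facts}(a) and (c), a pair lies in $\mathcal B_-$ with probability $\succeq U^{-q}$. Hence $|\mathcal B_-|\succeq N$ with probability $1-o(1)$. Given component 1, a pair in $\mathcal B_-$ passes the trace test and has $J$ accurate vectors with probability $1-o(1)$. By \eqref{acc} it is then selected. So with probability $1-o(1)$ at least half of $\mathcal B_-$ is selected, and $G_{11}\succeq NU$.

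Finally, Lemma~\ref{facts}(a) and H\"older's inequality give $\E|\mathcal B_+|\preceq N$ and $\E G_+\preceq NU$. By Markov's inequality, $\P(\mathcal E)\to1$ when the previous vectors are regarded as random. The conditional probability given these vectors therefore exceeds $1/2$ with probability $1-o(1)$. This proves (ii).

\smallskip
There are boundedly many levels, so all of them succeed with probability $\gtrsim1$. At the last level $U=p^\delta$, and \eqref{deloc} gives $\E\{|v/v_1-e_1|^2\mid\text{success}\}\lesssim p^{-\delta/2}+1/R=o(1)$. \qed

\subsection*{Proof of Theorem~\ref{lower}}

The Hermite calculation below is the usual one for a hidden direction (see Mao and Wein, 2021). Restricting it to a likely event follows Bandeira et al.\ (2022).

Put $\delta=\varepsilon/10$, $\mu=p^{\delta-1}$ and $D=\lfloor p^{\delta/4}\rfloor$. Let $s$ be the first component, and let primes denote an independent copy. With orthonormal Hermite polynomials $H_k$, Mehler's kernel is
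\[
\mathcal M(s,s')=\sum_k\mu^{k/2}H_k(s)H_k(s')=\frac1{\sqrt{1-\mu}}\exp\Bigl\{\frac{2\sqrt\mu\,ss'-\mu(s^2+s'^2)}{2(1-\mu)}\Bigr\}.
\]
We will find an event $\mathcal A$, determined by the first component and its volatility, such that
\begin{equation}\label{replica}
\P(\mathcal A)\to1,\qquad\E\Bigl\{1_{\mathcal A}1_{\mathcal A'}\prod_{t=1}^n\mathcal M(s_t,s_t')\Bigr\}\lesssim1 .
\end{equation}

\emph{The theorem follows from \eqref{replica}.} For a multi-index $\iota\in\mathbb N_0^n$, put $m_\iota=\E\{1_{\mathcal A}H_\iota(s_1,\dots,s_n)\}$, and let $b_k=\sum_{|\iota|=k}m_\iota^2$. Mehler's series converges uniformly on compact sets. Restricting $s$ to a box, enlarging the box and using Fatou's lemma, we get $\sum_k\mu^{k/2}b_k\lesssim1$. In particular, $b_k\lesssim\mu^{-k/2}$.

Let $\E_0$, and the $L^k$ norms in this paragraph and the next, refer to iid standard normal data. Define
\[
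P_{k,u}=\sum_{|\iota|=k}m_\iota H_\iota(u^Tx_1,\dots,u^Tx_n),\qquad P_k=\E_uP_{k,u}.
\]
Expanding a polynomial $f$ in a Hermite basis adapted to $u$ shows that $\E(1_{\mathcal A}f\mid u)=\sum_{k\le\deg f}\E_0(fP_{k,u})$. Also $\E_0(P_{k,u}P_{k,u'})=b_k(u^Tu')^k$, and $|\E(u^Tu')^k|\le(k/p)^{k/2}$ for independent uniform $u,u'$. Hence $\|P_k\|_2\lesssim(2D/p\mu)^{k/4}$ for $k\le2D$.

If $\deg f\le D$, H\"older's inequality and (T4) give
\[
|\E_0(f^2P_k)|\le\|f\|_{2+2/D}^2\|P_k\|_{D+1}\lesssim(2D^3/p\mu)^{k/4}\,\E_0f^2,\qquad1\le k\le2D .
\]
Since $D^3/p\mu\to0$ and $P_0=\P(\mathcal A)$, we obtain $\E f^2\ge\E(1_{\mathcal A}f^2)\ge\E_0f^2/2$. Apply this to the entries of $F$. By the Cauchy--Schwarz inequality,
\[
\{\E(1_{\mathcal A}\,u^TFu)\}^2\le\E_0\|F\|_F^2\sum_{k\le D}b_k\E(u^Tu')^{k+2}\lesssim\frac Dp\,\E\|F\|_F^2 .
\]
Moreover, $\{\E(1_{\mathcal A^c}u^TFu)\}^2\le\P(\mathcal A^c)\E\|F\|_F^2$. Thus $\E(u^TFu)\le o(1)(\E\|F\|_F^2)^{1/2}$, and expanding $\E\|F-uu^T\|_F^2$ gives the theorem.

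\medskip
\emph{A Gaussian integral.} Fix $h,h'>0$, and put $y=h-1$, $y'=h'-1$ and $\Delta=1-\mu yy'$. If $\Delta>0$, completing the square gives
\begin{equation}\label{tilt}
\E\{\mathcal M(\sqrt hz,\sqrt{h'}z')\,\psi(z,z')\}=\Delta^{-1/2}\,\tilde\E\psi(z,z').
\end{equation}
Under $\tilde\E$ the pair $(z,z')$ is centered Gaussian, with variances $1+\mu hy'/\Delta$ and $1+\mu h'y/\Delta$ and covariance $(\mu hh')^{1/2}/\Delta$.

\medskip
\emph{Proof of \eqref{replica} in case (i).} Let $\mathcal A=\{\max_{t\le n}|g_t|\le\log^{2/3}p\}$. Multiply $f_1$ by a smooth cutoff which equals one on this range, so that it and its first two derivatives are $\preceq1$. The mean of $y_t=f_1(g_t)-1$ is then negligible. Since $n\mu^2\le p^{2\delta-\varepsilon}$, \eqref{tilt} bounds the expectation in \eqref{replica} by
\[
\E\prod_t(1-\mu y_ty_t')^{-1/2}\lesssim\E e^{\mu X/2},\qquad X=\sum_ty_ty_t' .
\]

We use second-order Gaussian concentration, as in Adamczak and Wolff (2015). Regard $X$ as a function of $2n$ independent standard normal variables. Both $\E X$ and $\E\nabla X$ are negligible. The Hessian has four blocks $\Sigma_n^{1/2}\Theta\Sigma_n^{1/2}$, with $\Theta$ diagonal and $\|\Theta\|\preceq1$. Each has squared Frobenius norm
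\[
\sum_{t,t'}\Theta_{tt}\Theta_{t't'}\rho_{|t-t'|}^2\preceq p^{2-\varepsilon}.
\]
Applying (T3) to the coordinates of $\nabla X$ gives $\E|\nabla X|^2\preceq p^{2-\varepsilon}$. Applying it to $|\nabla X|$ and then to $X$ gives $\|X\|_k\preceq kp^{1-\varepsilon/2}$, uniformly in $k\ge2$. Hence $\|\mu X\|_k\le kp^{-c}$, and the exponential series gives $\E e^{\mu X/2}\lesssim1$.

\medskip
\emph{Proof of \eqref{replica} in case (ii).} Here the volatility depends on past observations, so the kernel changes its dynamics. We control this with a Lyapunov function.

Put $\bar h=(p^{1-2\delta}/L)^{1/2}$, which tends to infinity, and $\mathcal A=\{\max_{t\le n}h_t\le\bar h\}$. Let $r=\min(q,4)-\delta$. By \eqref{drift}, $h_t^r-r\omega\sum_{i=2}^th_i^{r-1}$ is a supermartingale. Optional stopping gives
\[
\P(\mathcal A^c)\lesssim(1+n/L)\bar h^{-r}\le\bar h^{-r}+p^{5\delta-\varepsilon}\to0 .
\]

For a state $(h,h')$, write $w=(1+h)(1+h')$, and let the subscript $+$ denote the next state. By Lemma~\ref{facts}(a), $\E(1+h_+)^2\le(1-c\omega)(1+h)^2+C\omega$. For a large constant $C_1$, the function
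\[
\Psi=w^2+C_1\{(1+h)^2+(1+h')^2\}\asymp w^2
\]
therefore satisfies $\E\Psi_+\le\Psi-c\omega w^2+C\omega$. Define
\[
\Phi=1+\frac{\mu yy'}{2(1-\lambda^2)}+C_2\mu^2L^2\Psi ,\qquad C_2\ge1 .
\]
Since $|yy'|\le w$ and $1-\lambda^2\ge1/L$, we have $\Phi\ge1-\mu Lw/2+(\mu Lw)^2\ge1/2$ at every state.

Now let $h,h'\le\bar h$, so that $\mu Lw\le4p^{-\delta}$. For a fixed polynomial in $(z^2,z'^2)$, the expectations $\tilde\E$ and $\E$ differ by $O(\mu w)$, because they are polynomials in the variances and the squared covariance. As $y_+=\lambda y+\alpha h(z^2-1)$, it follows that
\[
\tilde\E(y_+y_+')=\lambda^2yy'+O(\mu w^2),\qquad\tilde\E\Psi_+=\E\Psi_++O(\mu w^3)\le\Psi-c\omega w^2/2+C\omega .
\]
Consequently,
\[
\tilde\E\Phi_+\le\Phi-\mu yy'/2+C\mu^2Lw^2+C_2\mu^2L(C-cw^2/2).
\]
For large $p$ we also have $\tilde\E\Phi_+=1+O(\mu Lw)$ and $\Delta^{-1/2}=1+\mu yy'/2+O(\mu^2w^2)$, with constants that do not depend on $C_2$. Multiplication by $\Delta^{-1/2}$ thus cancels the term $-\mu yy'/2$ and adds $O(\mu^2Lw^2)$. Choosing $C_2$ large, we obtain
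\[
\Delta^{-1/2}\tilde\E\Phi_+\le\Phi+C\mu^2L\le(1+2C\mu^2L)\Phi .
\]
Iterate this bound using \eqref{tilt}, and discard the nonnegative contributions of states outside $[0,\bar h]^2$. Since $\Phi\ge1/2$ everywhere and $\Phi\lesssim1$ on $[0,\bar h]^2$, the expectation in \eqref{replica} is $\lesssim\exp(2Cn\mu^2L)$. Finally, $nL\le p^{2-\varepsilon}$, so $n\mu^2L\to0$. \qed

\subsection*{Proof of Proposition~\ref{info}}

Put $m=v^Tu$. Given $u$ and the first component, the variables $\cos(v^Tx_t)$ are independent, with means $e^{-(1-m^2)/2}\cos(ms_{t1})$. Their average is Lipschitz in $v$ with constant $O_P(\sqrt p)$. Hoeffding's inequality on a $1/p$-net, which has $\exp\{O(p\log p)\}$ points, shows that this average is uniformly within $o_P(1)$ of its conditional mean.

The average of $\cos(ms_{t1})$ has variance $o(1)$, by (A2) or Lemma~\ref{facts}(d), and is $O_P(1)$-Lipschitz in $m$. The normalized objective is thus uniformly within $o_P(1)$ of $e^{-1/2}\psi(m^2)$, where $\psi(y)=\E e^{-y(h-1)/2}$.

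The function $\psi$ is convex and $\psi(0)=1$. Also $\psi(1)\ge1+c$, because $\var h\gtrsim1$ and $h$ has a bounded moment of some order above two. Hence $\psi(m^2)\le\psi(1)-c(1-m^2)$, and the claim follows. \qed

\end{document}
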